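# BINARY CLASSIFICATION WITH NOISY INPUTS: A SHORT PROOF WITHOUT SYMMETRIZATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Classifiers are often trained on features measured with error. The main theorem of *Mitigating Input Noise in Binary Classification* bounds the expected excess surrogate risk and misclassification risk of a classifier that ignores this error. The standard route to such bounds passes through symmetrization, the contraction inequality and the inversion of a calibration transform. We give a shorter, self-contained proof. One four-line inequality does the work of both symmetrization and contraction, with no second sample. An explicit modification of the classifier then yields an affine inequality between the two risks, so no transform has to be inverted. The theorem is recovered in full, with half its complexity term and without its two concentration terms.

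## 1 INTRODUCTION

Measurement error is common in the data used for classification. The simplest response is to minimize the empirical risk as though the recorded features were exact. Theorem 2 of Anonymous (n.d.), hereafter *the source paper*, quantifies the cost of doing so: for Lipschitz classifiers, the usual excess risk bound increases by a multiple of the average noise magnitude. This is the main theoretical result of that paper and the basis of its data augmentation method. We show how to prove it with very little machinery.

### 1.1 RELATED WORK

The source paper starts from a two-sided, high-probability deviation bound (Boucheron, Bousquet, and Lugosi 2005), which rests on concentration, symmetrization and contraction. It converts this into an expectation bound by truncation. It then applies the comparison theorem of Bartlett, Jordan, and McAuliffe (2006) and shows that their $\psi$-transform has a continuous inverse.

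The shortest earlier route that we know works in expectation throughout and so needs no concentration inequality (Shalev-Shwartz and Ben-David 2014, Chapter 26). It still uses two separate arguments to bound the estimation error. Symmetrization introduces a ghost sample and exchanges observations between the samples to create random signs. Contraction (Ledoux and Talagrand 1991) then removes the loss function. The calibration theorem and its inversion are needed afterwards.

Our closest antecedent is the proof of contraction by Meir and Zhang (2003), which Maurer (2016) extended to vector-valued classes. We borrow two of its devices: replacing one summand at a time, and removing an absolute value by symmetry in two indices. Our observation is that the replacement can start from the empirical process itself, so that symmetrization is unnecessary.

Our calibration argument is a dual form of the comparison of Bartlett, Jordan, and McAuliffe (2006), which builds on Zhang (2004). It uses their observation that a score of the wrong sign does no better than zero. The treatment of the noise itself is the source paper's Lipschitz estimate.

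### 1.2 OUR CONTRIBUTIONS

- **One argument in place of two.** We bound the empirical process directly by the Rademacher complexity of the classifiers. The proof is about as long as the usual proof of contraction alone, and it uses neither a ghost sample nor exchangeability.
- **Calibration by an explicit competitor.** We change a classifier only where it disagrees with the Bayes rule. The resulting inequality is affine and passes through expectations. This removes the convex transform, both applications of Jensen's inequality to it, and its inversion.
- **The full theorem from first principles.** The proof invokes no result from learning theory. It covers every surrogate allowed in the source paper, including nonmonotone ones, and gives the same calibration function.

The contribution is the proof. Our two lemmas are known inequalities or reformulations of them, and the textbook route would also give our improved constants.

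Section 2 sets up the framework and states the lemmas. Section 3 states the theorem, Section 4 examines its constants, and Section 5 concludes. The proofs are in Appendix A.

## 2 CLASSIFICATION FRAMEWORK

Let $\mathcal X$ be a subset of $\mathbb R^p$ with the Euclidean norm, or more generally of a separable normed space. Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)\in\mathcal X\times\{-1,+1\}$. Let $\mathcal F$ be a class of functions $f:\mathcal X\to[-1,1]$ satisfying

$$|f(x)-f(x')|\le L_{\mathcal F}\|x-x'\|\qquad(x,x'\in\mathcal X). \tag{1}$$

The surrogate $\varphi:\mathbb R\to[0,\infty)$ is convex, and it is $L_\varphi$-Lipschitz on $[-1,1]$. With $\operatorname{sign}(0)=1$, define

$$R(f)=\mathbb P\{\operatorname{sign}f(X)\ne Y\},\qquad R_\varphi(f)=\mathbb E\,\varphi(-Yf(X)),\qquad \hat R_\varphi(f)=\frac1n\sum_{i=1}^n\varphi(-Y_if(X_i)).$$

The Bayes classifier is $h_0(x)=\operatorname{sign}\mathbb E(Y\mid X=x)$, and its risk is $R_0$. Let $f_0$ minimize $R_\varphi$ over $\mathcal F$, and let $R_{\varphi,0}$ be the infimum of $R_\varphi$ over all measurable real functions. The Rademacher complexity is

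$$\mathcal R(\mathcal F)=\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_if(X_i)\ \ge 0,$$

where the $\sigma_i$ are independent uniform signs, independent of the data. The other usual conventions (absolute values, a factor $2$, or a worst-case sample) give larger values, so our bounds hold for them too.

The suprema below are measurable. By (1) and separability, every member of $\mathcal F$ is a pointwise limit of a sequence from one fixed countable subclass. By bounded convergence, restricting to that subclass changes none of the suprema.

**Lemma 1.** *We have*

$$\mathbb E\sup_{f\in\mathcal F}\{R_\varphi(f)-\hat R_\varphi(f)\}\le 2L_\varphi\mathcal R(\mathcal F).$$

The proof is in Appendix A.1.

To compare $R$ with $R_\varphi$, split $\varphi-\varphi(0)$ into its even and odd parts,

$$a(t)=\frac{\varphi(t)+\varphi(-t)}2-\varphi(0),\qquad b(t)=\frac{\varphi(t)-\varphi(-t)}2.$$

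Convexity gives $a\ge0$. At a point where $\mathbb E(Y\mid X)=\theta$, the score $t$ has conditional risk $\varphi(0)+a(t)-\theta b(t)$. The surrogate is *classification-calibrated* if, for each nonzero $\theta\in[-1,1]$, imposing $t\theta\le0$ strictly increases the infimum of this risk over $t$ (Bartlett, Jordan, and McAuliffe 2006). Since $t=0$ satisfies the constraint, calibration implies that

$$\text{for every }\theta\in(0,1]\text{ there is }t>0\text{ with }a(t)<\theta b(t). \tag{2}$$

For a calibrated surrogate, define $\zeta_\varphi:\mathbb R\to[0,1]$ by

$$\zeta_\varphi(s)=\min\left\{1,\ \inf_{t:\,b(t)>0}\frac{\max(s,0)+a(t)}{b(t)}\right\}. \tag{3}$$

**Lemma 2.** *Let $\varphi$ be classification-calibrated. For all $f\in\mathcal F$ and $t\in\mathbb R$,*

$$b(t)\{R(f)-R_0\}\le R_\varphi(f)-R_{\varphi,0}+a(t). \tag{4}$$

*Moreover, $\zeta_\varphi$ is continuous and nondecreasing, and $\zeta_\varphi(0)=0$.*

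The proof is in Appendix A.2.

## 3 CLASSIFICATION WITH NOISY INPUTS

Suppose that $X_i^*\in\mathcal X$ is recorded in place of $X_i$, and put $D_i=\mathbb E\|X_i^*-X_i\|^2$. We make no independence assumption on the errors. The *naive classifier* $\hat f^*_\varphi$ is any measurably chosen minimizer over $\mathcal F$ of

$$\hat R^*_\varphi(f)=\frac1n\sum_{i=1}^n\varphi(-Y_if(X_i^*)).$$

As in the source paper, the minimizers $f_0$ and $\hat f_\varphi^*$ are assumed to exist. We take the $D_i$ to be finite, since otherwise the bounds are vacuous.

**Theorem 1.** *Let*

$$\varepsilon_n=2L_\varphi\mathcal R(\mathcal F)+\frac{2L_\varphi L_{\mathcal F}}n\sum_{i=1}^n\sqrt{D_i}.$$

*Then*

$$\mathbb E\{R_\varphi(\hat f^*_\varphi)-R_\varphi(f_0)\}\le\varepsilon_n. \tag{5}$$

*For a classification-calibrated $\varphi$, we also have*

$$\mathbb E\{R(\hat f^*_\varphi)-R_0\}\le\zeta_\varphi\big(R_\varphi(f_0)-R_{\varphi,0}+\varepsilon_n\big). \tag{6}$$

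The proof is in Appendix A.3.

Inequalities (20) and (21) of the source paper's Theorem 2 are (5) and (6) with $\varepsilon_n$ replaced by the larger quantity

$$4L_\varphi\mathcal R(\mathcal F)+2E_\varphi\sqrt{\frac{2\log n}{n}}+\frac{4E_\varphi}{n}+\frac{2L_\varphi L_{\mathcal F}}n\sum_{i=1}^n\sqrt{D_i},$$

where $E_\varphi$ bounds $\varphi$ on $[-1,1]$. Since $\zeta_\varphi$ is nondecreasing, Theorem 1 implies both. Appendix B confirms that (3) is the calibration function used there.

**Remark on ties.** The source paper defines the risk of a score as that of $\operatorname{sign}\circ f$, as we do, but also writes it as $\mathbb P\{Yf(X)\le0\}$. The two agree when $\mathbb P\{f(X)=0\}=0$. In general the first meaning is required. For $\mathcal F=\{0\}$, exact inputs and an independent fair label, the second would give excess risk $1/2$ for every $n$, while the asserted bound tends to zero.

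## 4 EXAMPLES

Neither coefficient $2$ in $\varepsilon_n$ can be lowered in (5). In both examples below, $Y\equiv1$ and $\varphi(u)=\max(0,1+u)$. Thus $L_\varphi=1$ and $R_\varphi(f)=1-\mathbb Ef(X)$.

**The complexity term.** Let $X$ be uniform on $\mathcal X=\{1,\dots,K\}$, let $X_i^*=X_i$, and let $\mathcal F$ consist of all $\{-1,1\}$-valued functions. The function equal to $1$ on the sample and $-1$ elsewhere is an empirical minimizer. Its excess $\varphi$-risk is at least $2(1-n/K)$, whereas $\mathcal R(\mathcal F)\le1$. Now let $K\to\infty$.

**The noise term.** Let $\mathcal X=[0,1]$, $X\equiv1$, $X_i^*\equiv0$ and $\mathcal F=\{x\mapsto x,\ x\mapsto-x\}$. The function $x\mapsto-x$ is a naive minimizer with excess $\varphi$-risk $2$. Here $L_{\mathcal F}=D_i=1$ and $\mathcal R(\mathcal F)\le n^{-1/2}$. Now let $n\to\infty$.

## 5 DISCUSSION

The proof separates the roles of the assumptions. Lemma 1 uses the independence of the clean observations and the Lipschitz property of the loss. Convexity and calibration enter only through Lemma 2. The noise enters through a deterministic comparison of two empirical risks, which is why the errors may depend on one another and on the labels.

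## REFERENCES

Anonymous (n.d.). Mitigating input noise in binary classification: A unified framework with data augmentation. Manuscript under double-blind review.

Bartlett, P. L., Jordan, M. I., and McAuliffe, J. D. (2006). Convexity, classification, and risk bounds. *Journal of the American Statistical Association*, 101(473):138–156.

Boucheron, S., Bousquet, O., and Lugosi, G. (2005). Theory of classification: A survey of some recent advances. *ESAIM: Probability and Statistics*, 9:323–375.

Ledoux, M. and Talagrand, M. (1991). *Probability in Banach Spaces*. Springer.

Maurer, A. (2016). A vector-contraction inequality for Rademacher complexities. arXiv:1605.00251.

McDiarmid, C. (1989). On the method of bounded differences. In *Surveys in Combinatorics*, pages 148–188. Cambridge University Press.

Meir, R. and Zhang, T. (2003). Generalization error bounds for Bayesian mixture algorithms. *Journal of Machine Learning Research*, 4:839–860.

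Shalev-Shwartz, S. and Ben-David, S. (2014). *Understanding Machine Learning: From Theory to Algorithms*. Cambridge University Press.

Zhang, T. (2004). Statistical behavior and consistency of classification methods based on convex risk minimization. *The Annals of Statistics*, 32(1):56–85.

## APPENDICES: TECHNICAL DETAILS

## A PROOFS OF THEORETICAL RESULTS

### A.1 PROOF OF LEMMA 1

All suprema in this proof are over $\mathcal F$, which we may take to be countable.

**Step 1: One observation.** Write $\varphi_f=\varphi(-Yf(X))$, and let $\sigma$ be a uniform sign independent of $(X,Y)$. For any bounded, nonrandom $A:\mathcal F\to\mathbb R$,

$$
\begin{aligned}
\mathbb E\sup_f\{2A(f)+\mathbb E\varphi_f-\varphi_f\}
&\le \sup_g\{A(g)+\mathbb E\varphi_g\}+\mathbb E\sup_f\{A(f)-\varphi_f\}\\
&\le \mathbb E\sup_{f,g}\{A(g)+A(f)+\varphi_g-\varphi_f\}\\
&\le \mathbb E\sup_{f,g}\{A(g)+A(f)+L_\varphi g(X)-L_\varphi f(X)\}\\
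&=\mathbb E\sup_f\{2A(f)+2L_\varphi\sigma f(X)\}.
\end{aligned}
\tag{7}
$$

The first line splits the supremum of a sum, and the second uses $\sup\mathbb E\le\mathbb E\sup$. The third uses $\varphi_g-\varphi_f\le L_\varphi|g(X)-f(X)|$. The absolute value can be dropped under the supremum because interchanging $f$ and $g$ preserves $A(g)+A(f)$. The last line follows by averaging over $\sigma=\pm1$.

**Step 2: All observations.** Put

$$U_i(f)=R_\varphi(f)-\varphi(-Y_if(X_i)),\qquad V_i(f)=2L_\varphi\sigma_if(X_i).$$

For $k=1,\dots,n$ in turn, condition on $(X_i,Y_i,\sigma_i)_{i\ne k}$ and apply (7) with $2A=\sum_{i<k}V_i+\sum_{i>k}U_i$. This shows that replacing $U_k$ by $V_k$ does not decrease the expected supremum of the sum. Hence

$$\mathbb E\sup_f\sum_{i=1}^nU_i(f)\le\mathbb E\sup_f\sum_{i=1}^nV_i(f).$$

Dividing by $n$ proves the lemma. $\square$

### A.2 PROOF OF LEMMA 2

**Step 1: Proof of (4).** By convexity, there is $c\in\mathbb R$ with $\varphi(u)\ge\varphi(0)+cu$ for all $u$. Taking $\theta=1$ in (2) shows that $\varphi(u)<\varphi(0)$ for some $u<0$, so $c>0$.

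Let $B$ be the event $\{\operatorname{sign}f(X)\ne h_0(X)\}$. On $B$, the misclassification indicators of $f$ and $h_0$ differ by $Yh_0(X)$, and $f(X)\,\mathbb E(Y\mid X)\le0$. Therefore

$$\mathbb E\{\mathbb 1_BYh_0(X)\}=R(f)-R_0,\qquad \mathbb E\{\mathbb 1_BYf(X)\}\le0.$$

Define $g=th_0$ where $\operatorname{sign}f\neq h_0$, and $g=f$ elsewhere. Since $Yh_0(X)=\pm1$, on $B$ we have $\varphi(-Yg(X))=\varphi(0)+a(t)-b(t)Yh_0(X)$. Using $a(t)\ge0$, we obtain

$$
\begin{aligned}
R_\varphi(f)-R_{\varphi,0}\ \ge\ R_\varphi(f)-R_\varphi(g)
&\ge\mathbb E\big[\mathbb 1_B\{-cYf(X)-a(t)+b(t)Yh_0(X)\}\big]\\
&\ge b(t)\{R(f)-R_0\}-a(t).
\end{aligned}
$$

**Step 2: Properties of $\zeta_\varphi$.** On $[0,\infty)$, the function (3) is an infimum of nonnegative, nondecreasing affine functions. It is therefore nondecreasing and concave there, and hence continuous on $(0,\infty)$. By (2),

$$0\le\zeta_\varphi(0)\le\lim_{s\downarrow0}\zeta_\varphi(s)\le\inf_{t:\,b(t)>0}\frac{a(t)}{b(t)}=0.$$

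Finally, $\zeta_\varphi$ is constant on $(-\infty,0]$. $\square$

### A.3 PROOF OF THEOREM 1

**Part 1: Proof of (5).** Let $N=\frac{L_\varphi L_{\mathcal F}}n\sum_i\|X_i^*-X_i\|$. The two Lipschitz conditions give $|\hat R^*_\varphi(f)-\hat R_\varphi(f)|\le N$ for every $f\in\mathcal F$. Since $\hat f^*_\varphi$ minimizes $\hat R^*_\varphi$, it follows that $\hat R_\varphi(\hat f^*_\varphi)\le\hat R_\varphi(f_0)+2N$. Thus

$$R_\varphi(\hat f^*_\varphi)\le\sup_{f\in\mathcal F}\{R_\varphi(f)-\hat R_\varphi(f)\}+\hat R_\varphi(f_0)+2N. \tag{8}$$

Take expectations. Lemma 1, together with $\mathbb E\hat R_\varphi(f_0)=R_\varphi(f_0)$ and $\mathbb E\|X_i^*-X_i\|\le\sqrt{D_i}$, gives (5).

**Part 2: Proof of (6).** Apply (4) to $\hat f^*_\varphi$, take expectations and use (5). Whenever $b(t)>0$,

$$\mathbb E\{R(\hat f^*_\varphi)-R_0\}\le\frac{R_\varphi(f_0)-R_{\varphi,0}+\varepsilon_n+a(t)}{b(t)}.$$

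The left side is also at most $1$. Taking the infimum over $t$ gives (6). $\square$

## B AGREEMENT WITH THE SOURCE PAPER

Nothing in this appendix is used in Appendix A.

**The calibration function.** The source paper takes $\zeta_\varphi$ to be the inverse of the $\psi$-transform on $[0,1]$. For a convex calibrated loss, Theorem 2 of Bartlett, Jordan, and McAuliffe (2006) identifies $\psi(\theta)$ as $\varphi(0)$ minus the infimum of the conditional risk at $\theta$. In our notation,

$$\psi(\theta)=\sup_{t\in\mathbb R}\{\theta b(t)-a(t)\}.$$

For $s\ge0$ and $\theta\in[0,1]$, definition (3) shows that $\psi(\theta)\le s$ if and only if $\theta\le\zeta_\varphi(s)$. The function $\psi$ is convex, vanishes at $0$, and is positive on $(0,1]$ by (2). It is therefore strictly increasing on $[0,1]$, and $\zeta_\varphi(\psi(\theta))=\theta$. So (3) is the same inverse, extended by the constants $0$ and $1$.

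**The noise-free theorem.** The source paper's preliminary Theorem 1, a high-probability bound for exact inputs, also follows with this $\zeta_\varphi$. It needs one further tool, the inequality of McDiarmid (1989): if changing one argument changes a function $\Phi$ of $n$ independent variables by at most $d$, then $\Phi\le\mathbb E\Phi+d\sqrt{n\log(1/\delta)/2}$ with probability at least $1-\delta$.

Take

$$\Phi=\sup_{f\in\mathcal F}\{R_\varphi(f)-\hat R_\varphi(f)\}+\hat R_\varphi(f_0)-R_\varphi(f_0),\qquad d=\frac{2E_\varphi}{n}.$$

By Lemma 1 and (8) with $N=0$, a minimizer $\hat f_\varphi$ of $\hat R_\varphi$ satisfies, with probability at least $1-\delta$,

$$R_\varphi(\hat f_\varphi)-R_\varphi(f_0)\le2L_\varphi\mathcal R(\mathcal F)+E_\varphi\sqrt{\frac{2\log(1/\delta)}n}.$$

This is half of the bound (15) in the source paper. Its bound (16) follows on the same event, because (4) gives $R(f)-R_0\le\zeta_\varphi(R_\varphi(f)-R_{\varphi,0})$ for every $f\in\mathcal F$. Here condition (1) serves only to ensure measurability.
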